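# On and Off: Engagement Cycles Under Worker Mobility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Ghosh, and Dai (2026) model two firms that pay a common wage and compete for mobile workers by keeping them engaged in AI-assisted work. We ask whether engagement settles down over a long career when AI stops changing. It need not. For every finite horizon, generic sorting frictions, and workers close enough to the AI frontier (how close depends on the horizon), we compute the unique subgame perfect equilibrium. Barring ties, a single firm switches such a worker's engagement at most once. Under mobility, in an explicit parameter region, the number of switches between full and zero engagement grows linearly with the horizon. In one part of this region the schedule is, for almost every friction, periodic and evenly spaced far from retirement. In another it is typically aperiodic. Cycles also occur away from the frontier. For every rational frequency between zero and one, we construct a wage schedule and an open set of parameters under which the unique equilibrium cycles at that frequency far from retirement, for all initial skills and all long horizons, although a single firm would engage no one.

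## 1. Introduction

Skill fades when a machine does the work. Budzyń et al. (2025) report that endoscopists detected fewer adenomas unaided after AI assistance became routine. An employer facing such erosion can return work to people, at some cost in output. Suppose we saw an industry do this for a year, stop, and then start again. We might blame changing technology or inattentive managers. We show that forward-looking firms in an unchanging environment can behave this way, and that they may have no other equilibrium.

Our setting is the model of Singh, Ghosh, and Dai (2026), hereafter SGD. Firms choose how much to engage a worker who performs below the AI benchmark. Engagement lowers output today and builds portable skill, which serves as a fallback when AI fails and attracts workers who value their future wages. SGD study two periods. Their Example 1 shows that mobility can reverse the timing of engagement, so that a worker is first ignored and then fully engaged. Two periods leave room for only one switch. We ask how many switches a long career can contain.

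We obtain three findings. The first two concern constant technology and workers near the AI frontier.

First, barring ties, the equilibrium is unique and follows from a one-dimensional recursion for the return on skill. A single firm engages when this return is positive. Under mobility, firms engage when it exceeds one. The higher hurdle makes the recursion discontinuous, and engagement tomorrow can displace engagement today. A single firm, a planner, and mobile-worker firms with freely negotiable pay all switch engagement at most once. Mobility with standardized wages can produce any number of switches.

Second, we determine the pattern of switches on two explicit parameter regions. On one, for almost every sorting friction, engaged periods far from retirement repeat and are spread as evenly as possible. Their frequency is a devil's staircase in the friction. On the other, the schedule typically never repeats and is exponentially sensitive to the friction.

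Third, on suitable open sets of parameters, a single cycle is the unique equilibrium for every initial skill and every horizon, even with some growth in AI capability. Every rational frequency between zero and one occurs. At parameters close to those of SGD's Figure 5, whether a worker far from retirement is engaged today depends only on whether the number of remaining periods is odd or even.

Section 2 reviews related work and Section 3 states the model. Section 4 treats a single firm, Section 5 treats mobility, and Section 6 concludes. Proofs are in the appendix.

## 2. Related Literature

Our question joins two literatures. The first concerns investment in portable skill. Becker (1962) argues that competitive employers will not finance general training, and Acemoglu and Pischke (1999) show that wage compression can lead them to do so. SGD add competition through engagement. The primitives below, and the fallback and sorting motives, are theirs. They list longer horizons among possible extensions but do not consider cycles.

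The second concerns cycles in backward induction. If workers sort at random, each of our firms weights future industry profit by one half, like a present-biased agent in the sense of Phelps and Pollak (1968). Political turnover is known to have a similar effect (e.g., Furusawa and Lai 2011), and sophisticated present-biased agents can follow periodic plans for a one-time task (O'Donoghue and Rabin 2001). Salizzoni, Hall, and Kamgarpour (2025) treat backward induction in linear-quadratic games as a dynamical system. They show that its cycles yield periodic equilibria and find such cycles numerically. We study recurring investment under competition for workers, prove that cycling can be the only equilibrium, and determine its pattern.

Our recursion is a piecewise affine map with one jump, and the theory of such maps is not ours. The division into regular and chaotic cases goes back to Keener (1980). Laurent and Nogueira (2021) compute rotation numbers for two unequal slopes. The series in Proposition 4, and the construction of the cycle in its proof, adapt theirs; we include a short proof for completeness. Our contribution is to derive such a map from the engagement game and to show that its cycles can govern the full nonlinear game at all skills and horizons.

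## 3. Model

### 3.1. Production and Skill

There are periods $t=1,\dots,T$ and a discount factor $\beta\in(0,1)$. AI fails with a fixed probability $\pi\in(0,1)$ and has capability $0<\alpha_1\le\dots\le\alpha_T<1$. A worker starts with skill $s_1\in[0,\alpha_1)$ and earns the market wage $W(s)$. Skill held after period $T$ is worth $B(s)$ to the worker. Engagement $h\in[0,1]$ gives the employer the margin
$$M_t(s,h)=r\,[(1-\pi)\alpha_t+\pi s]-W(s)-kh(\alpha_t-s),\qquad k\triangleq r\delta(1-\pi).$$
Here $r$ is the revenue scale ($\lambda R$ in SGD), and $\delta\in(0,1)$ measures the worker's influence on AI output. Next-period skill is
$$g_t(s,h)=\max\{\alpha_t-\rho(h)(\alpha_t-s),\,0\},\qquad \rho(h)\triangleq 1+d-(d+\ell)h,$$
where $d\triangleq\gamma(1-\pi)$ and $\ell\triangleq\phi\pi(1-\pi)$ for erosion and learning rates $\gamma,\phi>0$.

**Assumption 1.** We have $\ell<1$ and $r\alpha_t>W(\alpha_t)$ for all $t$. The functions $W,B:[0,1]\to\mathbb R_+$ are strictly increasing, strictly convex, and $C^2$ on $(0,1]$, with $W(0)=0$.

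These are SGD's assumptions. They keep the worker below the benchmark. Three constants recur:
$$c\triangleq\frac{k}{d+\ell},\qquad \mu_0\triangleq\beta(1+d),\qquad \mu_1\triangleq\beta(1-\ell).$$
Away from the zero floor, $c$ is the cost of one unit of next-period skill. The factors $\mu_0$ and $\mu_1$ measure the discounted persistence of a skill advantage under zero and full engagement. Note that $0<\mu_1<\min\{1,\mu_0\}$.

### 3.2. Worker Sorting

Under mobility, two identical firms choose engagement simultaneously in each period. The worker then draws independent type-I extreme-value taste shocks with scale $\eta>0$, the sorting friction, and chooses an employer for that period. A firm whose offer is worth $v$, against a rival offer worth $\tilde v$, hires with probability $1/(1+e^{(\tilde v-v)/\eta})$. Firms maximize expected discounted margins. Workers maximize expected discounted wages, taste shocks, and terminal value. For $T=2$ this is SGD's game with constant reliability. *Equilibrium* means subgame perfect equilibrium, with no symmetry or Markov restriction.

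### 3.3. Calendars and the Return on Skill

A *calendar* is a sequence $(h_1,\dots,h_T)\in\{0,1\}^T$ that is followed after every history. It *switches* when $h_{t+1}\ne h_t$, and a *spell* is a maximal run of equal entries. Under a calendar, industry profit $P_t$ and the worker's value $V_t$, net of a constant due to taste shocks, satisfy
$$P_t(s)=M_t(s,h_t)+\beta P_{t+1}(g_t(s,h_t)),\qquad V_t(s)=W(s)+\beta V_{t+1}(g_t(s,h_t)),$$
with $P_{T+1}=0$ and $V_{T+1}=B$. For a weight $\vartheta$ on the worker, let $Q_t^\vartheta\triangleq P_t+\vartheta V_t$, and define
$$a(\vartheta,s)\triangleq\frac{\beta}{c}\big[r\pi+(\vartheta-1)W'(s)\big]+\mu_0-1,\qquad z_0(\vartheta,s)\triangleq\frac{\beta}{c}\,\vartheta B'(s)-1.$$

Until Section 5.4, capability is constant at $\alpha$. A statement holds for *frontier workers* if, given the parameters and $T$, it holds for all $s_1$ in some interval $(\alpha-\varepsilon,\alpha)$.

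**Lemma 1.** *Under any calendar, the net return on skill built at the frontier, $y_t\triangleq\beta (Q_{t+1}^\vartheta)'(\alpha)/c-1$, satisfies*
$$y_T=z_0(\vartheta,\alpha),\qquad y_{t-1}=a(\vartheta,\alpha)+\mu_{h_t}y_t. \tag{1}$$

## 4. The Single-Firm Benchmark

Consider one decision maker who maximizes profit plus $\vartheta\ge0$ times the worker's value. A single firm has $\vartheta=0$, and a planner who maximizes total surplus has $\vartheta=1$.

**Proposition 1.** *Generate a calendar from (1) by setting $h_t=1$ exactly when $y_t>0$, and suppose no $y_t$ equals zero. For frontier workers, this calendar is the unique optimal policy. It switches at most once.*

The decision maker changes course where the return is zero, and there the two branches of (1) agree. A higher return tomorrow therefore always means a higher return today, so returns move in one direction over the career.

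## 5. Worker Mobility

### 5.1. Mobility Raises the Hurdle

We begin with an exact expression for a firm's gain from engaging more. Let $\psi(u)\triangleq(1-e^{-u})/u$, with $\psi(0)=1$.

**Lemma 2.** *For any capability path, suppose both firms follow a calendar after period $t$. Fix the skill $s$, the rival's action $\tilde h$, and own actions $h<h'$ with hiring probabilities $\sigma,\sigma'$. Write $\Delta F\triangleq F(g_t(s,h'))-F(g_t(s,h))$. The gain from choosing $h'$ over $h$ is*
$$\frac{\sigma'}{2}\Big[\beta\,\Delta Q_{t+1}^{\vartheta}-2k(h'-h)(\alpha_t-s)\Big],\qquad \vartheta=\frac{2(1-\sigma)\psi(u)D}{\eta}, \tag{2}$$
*where $u=\beta\,\Delta V_{t+1}/\eta$ and $D=M_t(s,h)+\frac\beta2\big[P_{t+1}(g_t(s,h))-P_{t+1}(g_t(s,\tilde h))\big]$.*

Sorting makes the firm act as if it placed weight $\vartheta$ on the worker, and portability makes it count the cost twice. At the frontier the weight tends to $\theta\triangleq(r\alpha-W(\alpha))/\eta$. Write $a\triangleq a(\theta,\alpha)$ and $z_0\triangleq z_0(\theta,\alpha)$. Both are affine and strictly increasing in $1/\eta$. Counting back from retirement, define
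$$z_{n+1}=f(z_n),\qquad H_n=\mathbf 1\{z_n>1\},\qquad f(y)\triangleq\begin{cases}a+\mu_0y,& y\le1,\\ a+\mu_1y,& y>1.\end{cases} \tag{3}$$

**Proposition 2.** *For all but countably many $\eta$, no $z_n$ equals one. For each such $\eta$ and each $T$, the game for frontier workers has a unique equilibrium. In it, both firms follow the calendar $h_t=H_{T-t}$.*

The map $f$ jumps down by $\mu_0-\mu_1$ at the hurdle. Engagement tomorrow closes part of the worker's gap, so less of any skill advantage built today survives. When tomorrow's return rises just enough to trigger engagement, today's return falls discretely.

### 5.2. Engagement Cycles

The jump matters when each branch of $f$ carries returns near the hurdle to its other side:
$$1-\mu_0<a<1-\mu_1. \tag{4}$$
This condition defines an interval of frictions, which is nonempty exactly when $a(0,\alpha)<1-\mu_1$.

**Proposition 3.** *(i) If (4) fails, $H$ switches at most once.*

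*(ii) If (4) holds and $r\pi\ge W'(\alpha)$, then $a>0$ and the spells of $H$ have bounded length. The number of switches therefore grows linearly in $T$.*

The condition $r\pi\ge W'(\alpha)$ says that the fallback value of skill covers its marginal wage. SGD use it, for power wages, to show that terminal engagement rises with skill (their Corollary 3). Under it, (4) is necessary and sufficient for $H$ to switch infinitely often.

To describe the pattern, call a sequence *eventually balanced with frequency $\omega$* if, for some $\xi$ and all large $n$,
$$H_n=\lfloor\xi+(n+1)\omega\rfloor-\lfloor\xi+n\omega\rfloor .$$
Engaged periods are then spread as evenly as possible. For example, frequency $2/5$ repeats the block $00101$. Let $\kappa\triangleq\mu_1/\mu_0$ and $\omega_0\triangleq\max\{0,\log\mu_0/\log(\mu_0/\mu_1)\}$. For $\omega\in(\omega_0,1)$, define
$$L(\omega)\triangleq\sum_{n\ge1}\mu_0^{\,n-1}\kappa^{\lfloor n\omega\rfloor},$$
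and write $L(\omega^-)$ for its left limit.

**Proposition 4.** *Suppose (4) holds, $a>0$, and $H$ is not identically zero, as in Proposition 3(ii). If $\omega\in(\omega_0,1)$ is rational and*
$$1/L(\omega^-)<a<1/L(\omega), \tag{5}$$
*then $z_n$ converges to a cycle that avoids one, and $H$ is eventually balanced with frequency $\omega$. The intervals (5) are nonempty, disjoint, and increasing in $\omega$. They cover $(\max\{0,1-\mu_0\},\,1-\mu_1)$ up to a set of measure zero.*

As workers become more responsive, firms engage them more often, but the frequency stays locked at each rational value over a whole interval. This is a devil's staircase. Strict alternation, $\omega=1/2$, occupies the step
$$\frac{1-\mu_0\mu_1}{1+\mu_0}<a<\frac{1-\mu_0\mu_1}{1+\mu_1}.$$
The parameters of SGD's Figure 5, with technology held at its second-period level, lie on this step. They give $a\approx0.859$, and the endpoints are about $0.640$ and $0.894$.

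Standardized wages are essential to these cycles.

**Corollary 1.** *Suppose firms may add any positive or negative bonus to the wage, and no $y_t$ equals zero in the planner's problem of Proposition 1. For frontier workers, the unique pure-strategy equilibrium follows the planner's calendar, which switches at most once.*

### 5.3. Calendars That Never Repeat

A different pattern can arise when erosion outpaces discounting and the marginal wage exceeds the fallback value of skill.

**Proposition 5.** *Suppose $\mu_0>1$, and let $E$ be the open interval of frictions for which*
$$(1-\mu_0)\min\{z_0,\kappa\}<a<0 .$$

*(i) For $\eta\in E$, the spells of $H$ have bounded length.*

*(ii) Distinct frictions in $E$ give distinct sequences $H$. For all but countably many $\eta\in E$, the sequence is not eventually periodic.*

*(iii) As $\eta$ ranges over any open subinterval of $E$, the number of distinct $T$-period calendars grows exponentially in $T$.*

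*If $B=W$, then $E$ is nonempty exactly when $W'(\alpha)>r\pi+c(1+d)$.*

Both patterns occur at the parameters of SGD's timing-reversal example, with technology held at its second-period level and $\eta$ allowed to vary. Proposition 4 applies for $\eta\in[0.80,0.86]$, and Proposition 5 applies for $\eta\in[0.861,0.870]$.

Proposition 5 is a local result. Its proof shows that the skill gap grows exponentially along these calendars, so no fixed worker stays near the frontier as $T$ grows.

### 5.4. Cycles at Every Skill Level

The frontier band in Proposition 2 may shrink with the horizon. It therefore leaves open whether any one worker experiences arbitrarily many cycles. The next result shows that all workers can, including those for whom the zero floor binds.

**Proposition 6.** *Fix $\beta,\pi,\phi,\alpha$ with $\ell<1$, and a rational $\omega\in(0,1)$. There exist $r,\delta,\gamma,\eta$, a schedule $W=B$, a number $\underline\alpha<\alpha$, and a sequence $H$ that is eventually balanced with frequency $\omega$, with the following properties. For every $T$, every nondecreasing capability path in $[\underline\alpha,\alpha]$, and every $s_1\in[0,\alpha_1)$, Assumption 1 holds and:*

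*(i) under mobility, the unique equilibrium is the calendar $h_t=H_{T-t}$;*

*(ii) a single firm never engages the worker.*

*Both conclusions persist under small changes in $(\beta,\pi,\phi,r,\delta,\gamma,\eta)$.*

The construction uses slow erosion, a small output cost, a proportionately large friction, and nearly linear wages. All engagement in it comes from the sorting motive. The proof rests on an explicit sufficient condition, Claim 2 in the appendix, which also applies far from this limit.

**Example 1.** Take the values of SGD's Figure 5 with their second-period reliability: $B(s)=W(s)=s^{1.08}$, $\pi=0.48$, $\phi=3.4$, $\gamma=0.011$, $r=20$, $\beta=0.5$, and $\eta=16$. Raise $\delta$ from $0.29$ to $0.305$, and let capability follow any nondecreasing path in $[0.76,0.82]$. For every $T$ and every $s_1\in[0,\alpha_1)$, a single firm engages fully in all periods but the last. Under mobility, the unique equilibrium has full engagement when $T-t\in\{3,5,7,\dots\}$ and none otherwise.

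Consider a worker with $s_1=0.36$ and $\alpha_1=0.76$ in this example, and let $T\ge4$. Second-period skill is about $0.70$ if $T$ is even and just under $0.36$ if $T$ is odd. Postponing retirement by one period has this effect however distant retirement is. Later in the career the gap narrows, so less output is at stake, but engagement continues to swing between zero and one.

## 6. Concluding Remarks

The timing reversal found by SGD can recur throughout a career. Under mobility and standardized pay, a firm that expects the market to engage a worker soon may decline to do so now, and that refusal makes engagement attractive at some earlier date. Intermittent engagement therefore need not indicate a change in technology. The two-period solution can also be a poor guide to longer careers. In Example 1, mobile workers are never engaged when $T=2$ and are engaged about half the time when $T$ is large.

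We have not characterized workers far from the frontier at general parameters, and our results assume a known retirement date. Whether cycles survive uncertainty about that date remains open.

## Appendix: Proofs

*Proof of Lemma 1.* Where the floor does not bind,
$$(Q_t^\vartheta)'(s)=r\pi+kh_t+(\vartheta-1)W'(s)+\beta\rho(h_t)\,(Q_{t+1}^\vartheta)'(g_t(s,h_t)).$$
Let $Y_t\triangleq\beta(Q^\vartheta_{t+1})'/c-1$. Because $kh=c[\rho(0)-\rho(h)]$, this becomes
$$Y_{t-1}(s)=a(\vartheta,s)+\mu_{h_t}Y_t(g_t(s,h_t)),\qquad Y_T(s)=z_0(\vartheta,s). \tag{A1}$$
With constant capability, $g_t(\alpha,h)=\alpha$. Setting $s=\alpha$ gives (1). *Q.E.D.*

*Proof of Proposition 1.* After any history, the gap $\alpha-s_t$ lies in $(0,(1+d)^T(\alpha-s_1)]$. For $s_1$ near $\alpha$, the floor therefore never binds, and each $Q_t^\vartheta$ is $C^1$ at the relevant skills.

Suppose the calendar is optimal after period $t$. Raising period-$t$ engagement raises next-period skill by some $\Delta g>0$ and changes the objective by $\beta\Delta Q_{t+1}^\vartheta-c\Delta g$. Divided by $c\Delta g$, this tends to $y_t\ne0$ as $s_1\to\alpha$, uniformly over histories and actions. Hence $h_t$ is uniquely optimal for $s_1$ close enough to $\alpha$, and backward induction proves the first statement.

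Along this calendar, $y_{t-1}=a(\vartheta,\alpha)+\min\{\mu_0y_t,\mu_1y_t\}$. The right side is increasing in $y_t$. The sequence is therefore monotone and changes sign at most once. *Q.E.D.*

*Proof of Lemma 2.* After period $t$, each firm expects $P_{t+1}/2$, whoever built the skill. The payoff from $h$ is therefore $\sigma D+\frac\beta2P_{t+1}(g_t(s,\tilde h))$. Let $D'$ be the value of $D$ at $h'$. The gain equals $\sigma'(D'-D)+(\sigma'-\sigma)D$, where
$$D'-D=\tfrac\beta2\Delta P_{t+1}-k(h'-h)(\alpha_t-s).$$
The log-odds of $\sigma'$ exceed those of $\sigma$ by $u$. Hence
$$\sigma'-\sigma=\sigma'(1-\sigma)-\sigma(1-\sigma')=\sigma'(1-\sigma)(1-e^{-u}).$$
Thus $(\sigma'-\sigma)D=\frac{\sigma'}2\vartheta\beta\Delta V_{t+1}$, and (2) follows. *Q.E.D.*

*Proof of Proposition 2.* For a fixed word $H_0,\dots,H_{n-1}$, the value $z_n$ is strictly increasing in $1/\eta$, so it equals one for at most one $\eta$. There are countably many finite words.

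Now exclude these values. Suppose every subgame starting after period $t$ has the calendar as its unique equilibrium, so that Lemma 2 applies. As $s_1\to\alpha$, we have $\sigma\to1/2$, $u\to0$, and $D\to r\alpha-W(\alpha)$, uniformly over histories and over $h,h',\tilde h$. Hence $\vartheta\to\theta$. As in the proof of Proposition 1, the bracket in (2) divided by $c\Delta g$ tends uniformly to $z_{T-t}-1\neq0$.

For $s_1$ close enough to $\alpha$, the action $H_{T-t}$ is therefore strictly dominant in period $t$, given continuation play. Backward induction gives existence and uniqueness. *Q.E.D.*

The next three proofs use the following fact. Let $J\triangleq(a+\mu_1,\,a+\mu_0]$.

**Claim 1.** *Suppose (4) holds and $\mu_0a+(\mu_0-1)\mu_1>0$. If some $z_n>1$, then the orbit enters $J$ and stays there, and the spells of $H$ have bounded length. Given (4), the second hypothesis holds whenever $a>0$.*

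*Proof.* For $y>1$, we have $f(y)>a+\mu_1$ and $f(y)-y<a+\mu_1-1<0$. On $[a+\mu_1,1]$, we have $f(y)\le a+\mu_0$, and $f(y)-y$ is affine with positive endpoint values $\mu_0a+(\mu_0-1)\mu_1$ and $a+\mu_0-1$. So $J$ is invariant, and an orbit above one descends into it. Within $J$, the orbit falls when above one and rises otherwise, by steps bounded away from zero. Spells are therefore bounded.

The last statement is immediate if $\mu_0\ge1$. If $\mu_0<1$, then (4) gives $\mu_0a+(\mu_0-1)\mu_1>(1-\mu_0)(\mu_0-\mu_1)>0$. *Q.E.D.*

*Proof of Proposition 3.* (i) If $a\ge1-\mu_1$, then $y>1$ implies $f(y)>1$. If $a\le1-\mu_0$, then $y\le1$ implies $f(y)\le1$.

(ii) Because $\theta>0$ and $r\pi\ge W'(\alpha)$, we have $z_0>-1$ and $a>\mu_0-1$. With (4), this gives $a>|1-\mu_0|$. For $|y|\le1$, it follows that $f(y)-y\ge a-|1-\mu_0|>0$. Some $z_n$ therefore exceeds one, and Claim 1 applies. *Q.E.D.*

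*Proof of Proposition 4.* **The intervals.** For $\omega>\omega_0$ we have $\mu_0\kappa^\omega<1$, so the series $L$ converges, uniformly when $\omega$ is bounded away from $\omega_0$. Each term is a nonincreasing, right-continuous step function that jumps only at rationals. Every rational is a jump point of some term. Thus $L$ is strictly decreasing, and its decrease over any interval is the sum of its jumps there.

As $\omega\uparrow1$, $L$ tends to $1/(1-\mu_1)$. As $\omega\downarrow\omega_0$, it tends to $1/(1-\mu_0)$ if $\mu_0<1$. If $\mu_0\ge1$, it tends to infinity, because every term at $\omega_0$ is at least $1/\mu_0$. The disjoint intervals $(L(\omega),L(\omega^-))$ therefore have full measure between these limits. Taking reciprocals proves the statements about the intervals (5).

**The cycle.** Let $\omega=p/q$ in lowest terms satisfy (5). For $\xi\in[0,1)$, define the nondecreasing function
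$$X(\xi)\triangleq a\sum_{n\ge0}\mu_0^{\,n}\kappa^{\lceil n\omega-\xi\rceil}.$$
With $h=\lfloor\xi+\omega\rfloor$, shifting the index gives $X(\xi+\omega-h)=a+\mu_hX(\xi)$. Let $x_j\triangleq X(j/q)$ for $0\le j<q$, and let $i\triangleq q-p-1$. Direct substitution and (5) give
$$x_i=aL(\omega)<1<aL(\omega^-)=x_{i+1}.$$
Thus $x_j>1$ exactly when $\lfloor j/q+\omega\rfloor=1$, and so $f(x_j)=x_{j+p \bmod q}$. This cycle avoids one and generates a balanced sequence. The product of its slopes is $m\triangleq(\mu_0\kappa^\omega)^q<1$.

**Convergence.** Let $I_j\triangleq[x_j,x_{j+1}]$ for $0\le j\le q-2$. If $j\ne i$, then $I_j$ lies on one side of one, and $f$ maps it affinely onto $I_{j+p\bmod q}$.

The rest of $J$ lies in two end pieces: $(a+\mu_1,x_0]$, which is below one, and $[x_{q-1},a+\mu_0]$, which is above one. Because $a>0$,
$$x_{p-1}=f(x_{q-1})<a+\mu_1(a+\mu_0)<a+\mu_0(a+\mu_1)<f(x_0)=x_p.$$
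Both end pieces therefore map into $I_{p-1}$. Repeatedly adding $p$ visits every residue modulo $q$, so every orbit in $J$ reaches $I_i$.

Take $y\in I_i$, and let $x$ be the endpoint of $I_i$ on the same branch of $f$. After one step, $y$ and $x$ lie in the same end piece. At each of steps $2,\dots,q-1$, they lie in a common $I_j$ with $j\ne i$. They therefore use the same branches for $q$ steps, and $f^q(y)-x=m(y-x)$. In particular, $f^q(y)$ lies between $x$ and $y$, so the argument repeats and the orbit converges to the cycle. By Claim 1, $z_n$ enters $J$, which completes the proof. *Q.E.D.*

*Proof of Corollary 1.* Compute $Q_t^1$ under the planner's calendar. Suppose that, from period $t+1$, each firm's payoff is a constant and the worker's value is $Q_{t+1}^1$ plus a constant. This holds for $t=T$.

Let $G(h)\triangleq M_t(s,h)+W(s)+\beta Q^1_{t+1}(g_t(s,h))$. An offer worth $v_j$ to the worker, net of the constant, leaves firm $j$ the margin $m_j=G(h^j)-v_j$. A best response therefore maximizes $G$, which gives the planner's action. It also satisfies the first-order condition $(1-\sigma_j)m_j=\eta$. This condition is sufficient, because $\sigma_jm_j$ is log-concave in $m_j>0$.

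A firm with the larger margin would have the smaller share, so the two first-order conditions force $m_1=m_2=2\eta$. Firms' payoffs are again constant, and the worker's value is $\max G=Q_t^1(s)$ plus a constant. *Q.E.D.*

*Proof of Proposition 5.* Both $a$ and $a+(\mu_0-1)\min\{z_0,\kappa\}$ are continuous and increasing in $1/\eta$, so $E$ is an open interval. On $E$, the first two hypotheses of Claim 1 hold, $z_0>0$, and $a+\mu_1>\kappa$. If $z_0\le y\le1$, then $f(y)-y\ge a+(\mu_0-1)z_0>0$. The orbit therefore exceeds one at some point, and Claim 1 gives (i). The bounds in its proof also give
$$\min\{z_0,\kappa\}\le z_n\le\max\{z_0,\mu_0\}\quad\text{for all }n.$$

Fix a compact subinterval of $E$. On it, there are uniform bounds $0<\underline z\le z_n\le\bar z$, and $a$ is negative and bounded away from zero. Hence $\mu_{H_n}z_n=z_{n+1}-a\ge\chi z_{n+1}$ for a uniform $\chi>1$. Multiplying these inequalities gives
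$$\prod_{n<T}\mu_{H_n}\ge\chi^T\,\underline z/\bar z .$$
Suppose $\eta<\eta'$ in this subinterval share $H_0,\dots,H_{T-1}$, and use primes for quantities at $\eta'$. Because $a>a'$ and $z_0>z_0'$,
$$\bar z\ \ge\ z_T-z_T'\ \ge\ (z_0-z_0')\prod_{n<T}\mu_{H_n}.$$
Thus $\eta'-\eta\le C\chi^{-T}$ for a constant $C$. Each $T$-period calendar arises on a set of at most this diameter, which proves (iii). Letting $T\to\infty$ shows that $H$ determines $\eta$. Only countably many sequences are eventually periodic, which proves (ii).

If $B=W$, then $a-z_0=\frac\beta c[r\pi+c(1+d)-W'(\alpha)]$ does not depend on $\eta$. On $E$ we have $a<0<z_0$, so this difference must be negative. Conversely, suppose it is negative. Then $a<-1$ for large $\eta$, so $a$ vanishes at some friction, and $z_0>0$ there. Slightly larger frictions belong to $E$. *Q.E.D.*

We next give a sufficient condition that covers all skill levels. Let $B=W$, and let capability stay in $[\underline\alpha,\bar\alpha]$. Suppose $\mu_0<1$ and $\bar w\triangleq W'(\bar\alpha)\le r\pi$. Fix a binary sequence $H$ with at most $K$ consecutive zeros, and define
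$$\nu\triangleq\frac{\ell\underline\alpha-Kd\bar\alpha}{\ell\underline\alpha+d\bar\alpha},\qquad \bar u\triangleq\frac{\beta\bar w(d+\ell)\bar\alpha}{\eta(1-\mu_0)}.$$
Choose weights $\theta^+,\theta^->0$. Let $a^+,z_0^+$ be upper bounds on $a(\theta^+,s),z_0(\theta^+,s)$ over $s\in(0,\bar\alpha]$. Let $a^-,z_0^-$ be lower bounds on $a(\theta^-,s),z_0(\theta^-,s)$ over the same range. Set $z_{n+1}^\pm=a^\pm+\mu_{H_n}z_n^\pm$, and let $\bar y\ge\max\{1,\sup_nz_n^+\}$.

**Claim 2.** *Suppose $\nu>0$, $\bar u<2$, and*
$$\eta\theta^+\ge\Big(1+\frac{\bar u}2\Big)\big[r\bar\alpha-W(\bar\alpha)\big],\qquad \eta\theta^-\le\Big(1-\frac{\bar u}2\Big)\,r(1-\pi)\underline\alpha\Big[1-\frac{\delta(1+\bar y)}2\Big]. \tag{A2}$$
*Suppose also that*
$$z_n^+<1\ \text{ whenever }H_n=0,\qquad \nu(1+z_n^-)>2\ \text{ whenever }H_n=1. \tag{A3}$$
*Then, for every $T$ and every $s_1\in[0,\alpha_1)$, the unique equilibrium is $h_t=H_{T-t}$.*

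*Proof.* Write $n=T-t$. Under the calendar, $V_{t+1}$ and $P_{t+1}$ are Lipschitz and nondecreasing, because $r\pi\ge\bar w$. By induction, the slope of $V_{t+1}$ is at most $\bar w/(1-\mu_0)$. The log-odds of any hiring probability therefore lie in $[-\bar u,\bar u]$.

A binding floor replaces a nonnegative continuation slope by zero. Induction on (A1) thus gives
$$\beta(Q_{t+1}^{\theta^+})'\le c(1+z_n^+)\quad\text{almost everywhere}. \tag{A4}$$
A disengaged period lowers skill by at most $d\bar\alpha$, and an engaged period leaves skill at least $\ell\underline\alpha>Kd\bar\alpha$. From any skill above $Kd\bar\alpha$, the floor therefore never binds again, and (A1) gives
$$\beta(Q_{t+1}^{\theta^-})'(s)\ge c(1+z_n^-)\quad\text{for }s>Kd\bar\alpha. \tag{A5}$$
By backward induction, it suffices to show that $H_n$ is strictly dominant at every $s\in[0,\alpha_t)$, given continuation play. We use Lemma 2, noting that $\Delta Q^\vartheta_{t+1}$ is nondecreasing in $\vartheta$.

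*Case $H_n=0$.* Take $h=0<h'$. Monotonicity gives $D\le M_t(s,0)\le r\bar\alpha-W(\bar\alpha)$. Also, $0<2(1-\sigma)\psi(u)\le1+\tanh(\bar u/2)\le1+\bar u/2$. Hence $\vartheta\le\theta^+$. By (A4) and (A3),
$$\beta\Delta Q_{t+1}^\vartheta\le(1+z_n^+)\,kh'(\alpha_t-s)<2kh'(\alpha_t-s),$$
so (2) is negative.

*Case $H_n=1$.* Take $h<h'=1$. The slope of $P_{t+1}$ also obeys (A4), and $\tilde h\le1$. Therefore
$$D\ge M_t(s,0)-k(\alpha_t-s)\Big[h+(1-h)\frac{1+\bar y}2\Big]\ge r(1-\pi)\alpha_t\Big[1-\frac{\delta(1+\bar y)}2\Big].$$
The last bracket is positive by (A2). The log-odds of $\sigma$ are at most $\bar u-u$, where $0\le u\le\bar u$. Hence $2(1-\sigma)\ge1-(\bar u-u)/2$. Because $\psi(u)\ge1-u/2$, the product $2(1-\sigma)\psi(u)$ is at least $1-\bar u/2$. Thus $\vartheta\ge\theta^-$.

Let $\hat g\triangleq\alpha_t-\rho(h)(\alpha_t-s)\ge-d\bar\alpha$ and $g'\triangleq g_t(s,1)\ge\ell\underline\alpha$. At least a fraction $\nu$ of $[\hat g,g']$ lies above $Kd\bar\alpha$. Moreover, $c(g'-\hat g)=k(1-h)(\alpha_t-s)$. Monotonicity, (A5), and (A3) give
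$$\beta\Delta Q_{t+1}^\vartheta\ge\nu(1+z_n^-)\,k(1-h)(\alpha_t-s)>2k(1-h)(\alpha_t-s),$$
so (2) is positive. *Q.E.D.*

*Proof of Proposition 6.* Consider the recursion (3) with the limiting values
$$\mu_0=\beta,\qquad \mu_1=\beta(1-\ell),\qquad a=\Lambda+\beta-1,\qquad z_0=\Lambda-1.$$
Here $\omega_0=0$. Choose $\Lambda$ so that (5) holds and no $z_n$ equals one; the latter requirement excludes only countably many values. Then $a>1-\beta$ and $\Lambda>0$. The proofs of Propositions 3(ii) and 4 show that $z_n$ converges to a cycle avoiding one and that $H$ is eventually balanced with frequency $\omega$. In particular, $z_n$ is bounded, $\inf_n|z_n-1|>0$, and $H$ has at most $K$ consecutive zeros for some $K$. Set $\bar y=1+\sup_n|z_n|$.

For small $\epsilon>0$, let $\bar\alpha=\alpha$, $\underline\alpha=\alpha-\epsilon$, $\bar M=\alpha(1-\pi)/\pi$, and
$$\delta=\gamma=\epsilon,\qquad W(s)=B(s)=s+\epsilon^2s^2,\qquad r\pi=1+3\epsilon^2,\qquad \eta=\frac{\beta\bar M}{c\Lambda}.$$
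Assumption 1 holds. As $\epsilon\to0$, the cost $c$ has exact order $\epsilon$, and $0<r\pi-W'(s)\le3\epsilon^2$. Also $\bar u\to0$, $\nu\to1$, and $\mu_0\to\beta$.

Define $\theta^\pm$ by equality in (A2). Both right sides tend to $\bar M$, so $\beta\theta^\pm/c\to\Lambda$. Taking the tightest bounds, we obtain $a^\pm\to a$ and $z_0^\pm\to z_0$. The slopes $\mu_0,\mu_1$ stay bounded below one, so $z_n^\pm\to z_n$ uniformly in $n$. For small $\epsilon$, we therefore have $\sup_nz_n^+<\bar y$, and (A3) holds with slack that is uniform in $n$. Claim 2 proves (i).

Under the calendar that never engages, the slope of each $P_t$ is at most $3\epsilon^2/(1-\mu_0)$. This is below $c/\beta$ for small $\epsilon$, so backward induction proves (ii).

With $\theta^\pm$ defined by equality in (A2), all of these bounds are continuous in the parameters, uniformly in $n$. The strict inequalities therefore survive small perturbations. *Q.E.D.*

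*Verification of Example 1.* We have $d=0.00572$, $\ell=0.84864$, $\mu_0=0.50286$, $\mu_1=0.07568$, $c=6.1/1.643<3.72$, and $\bar w<1.063<9.6=r\pi$. Take $H=(0,0,0,1,0,1,0,\dots)$ and $K=3$. Then $\nu>0.97$ and $\bar u<0.047$.

Set $\theta^+=1$, $\theta^-=0.3$, and $\bar y=1.3$. The first right side in (A2) is below $15.97<16$, and the second is above $5>4.8$, so (A2) holds. Valid bounds are $a^+=0.796$, $z_0^+=-0.85$, $a^-=0.695$, and $z_0^-=-1$. They give $z_1^+<0.37$, $z_2^+<0.99$, and $z_2^->0.79$.

Suppose $n\ge2$ is even, $z_n^->0.77$, and $z_n^+<1$. Then $z_{n+1}^->1.08$ and $z_{n+1}^+<1.3$. In turn, $z_{n+2}^->0.77$ and $z_{n+2}^+<0.9$. These bounds therefore hold by induction, and they justify the choice of $\bar y$. Because $0.97\times2.08>2$, condition (A3) holds and Claim 2 applies.

For a single firm and $t<T$, continuation profit under any engagement sequence has slope at least $r\pi-\bar w>8.53$. The same is true of optimal continuation profit. As in the last step of Claim 2, at least a fraction $\nu$ of $[\hat g,g']$ lies above the floor. Full engagement is strictly optimal because $\beta\nu\times8.53>4.1>c$. In period $T$, engagement only lowers profit. *Q.E.D.*
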